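# The Cost of Not Knowing the Correlation: Optimal Use of Prior Knowledge in Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who reports $n$ correlated attributes can reveal one of them through the others. Recent work uses prior knowledge, such as pairwise statistics or a public dataset, to bound the total leakage of each attribute while adding less noise than local differential privacy (LDP) requires. We determine how much such knowledge is worth for binary attributes, over all mechanisms and with exact leading constants. Accuracy is expressed as an *effective budget*, the budget that ordinary LDP would need to match it. For any fixed leakage bound $\varepsilon$, a public dataset of $N$ records is worth $(1+o(1))\ln N$. The $k$-way marginals are worth $(1+o(1))k$ under pure leakage as $k$ grows. If a negligible relaxation $\delta$ is allowed, they are worth $(1+o(1))\lfloor k/2\rfloor\ln n$ for every fixed $k\ge2$. Each value is achievable under every correlation structure, and no mechanism exceeds it on independent or almost independent attributes. Thus, to first order, the loss of accuracy comes from incomplete knowledge of the correlation and not from its strength.

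## I. Introduction

Under LDP, each user randomises her record before an untrusted collector sees it [3]. This is expensive for long records. With $n$ binary attributes and a constant budget, a typical attribute can be guessed with an advantage of only $O(n^{-1/2})$ over chance.

Jayawardana, Ulukus, Ding and Thilakarathna [1] study a natural alternative. They bound the *total privacy leakage* (TPL) of each attribute, which includes everything that an adversary who knows the data distribution can infer from the other attributes. They compute the correlation-induced leakage between pairs of attributes and use these values, possibly taken from a public dataset, to calibrate per-attribute budgets. Their experiments give budgets about five times larger than budget splitting. A follow-up allows for errors in the pairwise distributions [2].

This approach leaves two issues open. The first is that pairwise leakages do not add up to a bound on TPL, although [1, Eq. (6)] and [2, Eq. (3)] use them in this way. For the usual parity example, let $X_2,X_3$ be independent uniform signs and let $X_1=X_2X_3$. All pairwise leakages vanish, yet randomised response with budget $\varepsilon$ on each attribute has TPL $\varepsilon+\ln\cosh\varepsilon$. A valid guarantee must therefore cover every distribution that agrees with the prior knowledge. The second is that the best accuracy under such a guarantee is unknown. We address three questions.

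- ***Q1.*** *How much accuracy can a public dataset provide?*
- ***Q2.*** *How much can pairwise or higher-order marginals provide?*
- ***Q3.*** *Does the relaxation $\delta$ change the answer?*

Table I gives the answers in terms of the effective budget $B$, which corresponds to an advantage of $\sqrt{2B/n}$ on every attribute.

**Table I. Optimal effective budget. Section III gives the parameter ranges.**

| Prior knowledge | Guarantee | Effective budget |
|---|---|---|
| None, $\varepsilon\le1$ [3] | $\varepsilon$-LDP | $\Theta(\varepsilon^2)$ |
| Pairwise marginals, $\varepsilon\le 1$ | $(\varepsilon,0)$-TPL | $\Theta(\varepsilon)$ |
| Three-way marginals, $\varepsilon\le 1$ | $(\varepsilon,0)$-TPL | $\Theta(1)$ |
| $k$-way marginals, $k\to\infty$ | $(\varepsilon,0)$-TPL | $(1+o(1))\,k$ |
| $k$-way marginals, fixed $k\ge2$ | $(\varepsilon,\delta)$-TPL | $(1+o(1))\lfloor k/2\rfloor\ln n$ |
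| $N$ public records | $(\varepsilon,\delta)$-TPL | $(1+o(1))\ln N$ |

The paper makes three **contributions**.

- We give a post-processing step that brings the leakage of every attribute below $\varepsilon$ at a vanishing relative cost in accuracy, under any correlation structure. It yields optimal mechanisms for **Q1** and **Q2**.
- We prove a dichotomy for marginal tables. Either the table reveals structure that a private mechanism can exploit, or it certifies that every compatible distribution is well spread. This answers **Q3**.
- We prove matching converses for all mechanisms, including those that perturb attributes jointly.

## II. Background

### A. Local Differential Privacy

Records lie in $\{\pm1\}^n$. We write $U$ for the uniform law on a cube and $xz$ for the coordinatewise product. A *mechanism* is a channel $Q(y|x)$ from $\{\pm1\}^n$ to itself. This loses no generality, since any report followed by the collector's guess of the record is such a channel.

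A mechanism is $B$-LDP if $Q(y|x)\le e^BQ(y|x')$ for all $x,x',y$. Randomised response $\mathrm{RR}_\rho$ outputs independent signs with means $\rho x_i$.

### B. Total Privacy Leakage

Let $\mathcal D_p$ be the set of laws under which each attribute takes each value with probability at least $p\in(0,1/2]$. The dependence between attributes is unrestricted. Throughout, $\varepsilon>0$ and $p$ are fixed and $n\to\infty$. Error terms are uniform over the distribution.

**Definition II.1.** An output $Y$ satisfies *$(\varepsilon,\delta)$-TPL under $\mu$* if, for $X\sim\mu$, all $i$, all $\sigma\in\{\pm1\}$ and all events $E$,
$$P(Y\in E\mid X_i=\sigma)\le e^\varepsilon P(Y\in E\mid X_i=-\sigma)+\delta .$$

For $\delta=0$, this says that the TPL of [1, Eq. (5)] is at most $\varepsilon$ for every attribute. We call $\delta$ *small* if $\exp(-n^{o(1)})\le\delta\le1/n$. This range includes negligible values such as $n^{-\ln n}$.

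### C. Utility and Effective Budget

Put $\bar x=\mathbb EX$ and $\xi_i(x)=(x_i-\bar x_i)/(1-\bar x_i^2)$. Then $\mathbb E\xi_i=0$ and $|\xi_i|\le1/(2p)$. For every random variable $F$,
$$\mathbb E[F\mid X_i=1]-\mathbb E[F\mid X_i=-1]=2\,\mathbb E[\xi_i(X)F].\tag{1}$$

The *advantage* on attribute $i$ is $\mathrm{Adv}_i=\mathbb E[\xi_i(X)Y_i]$. The 0-1 error on that attribute, with its two values weighted equally, is $(1-\mathrm{Adv}_i)/2$.

The *effective budget* of an advantage $A$ is $B=nA^2/2$. The reason is that, for $1\ll B\ll n$, the best $B$-LDP mechanism has advantage $(1+o(1))\sqrt{2B/n}$ on uniform records (Appendix G; see also [4]).

### D. Prior Knowledge and Threat Model

The adversary knows the true law $\mu\in\mathcal D_p$, the prior knowledge and the mechanism, and sees one report. The designer has one of two kinds of knowledge.

*1) Marginals.* A *$k$-way table* $\mathcal P$ is the set of all laws that share the $k$-way marginals of some member of $\mathcal D_p$. Define
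$$A_k(\varepsilon,\delta)=\inf_{\mathcal P}\ \max_Q\ \min_{\mu\in\mathcal P,\;i}\mathrm{Adv}_i(Q,\mu),$$
where $Q$ must satisfy $(\varepsilon,\delta)$-TPL under every $\mu\in\mathcal P$. Let $B_k(\varepsilon,\delta)$ be the effective budget of $A_k(\varepsilon,\delta)$.

*2) Public records.* A *rule* maps a dataset $D$ of $N$ independent records from $\mu$ to a mechanism $Q_D$, which is applied to a new record $X\sim\mu$. The rule is valid if the pair $(D,Y)$ satisfies $(\varepsilon,\delta)$-TPL under every $\mu\in\mathcal D_p$. Let $B_N^{\rm pub}(\varepsilon,\delta)$ be the effective budget of the largest value of $\inf_{\mu,i}\mathrm{Adv}_i$ over valid rules. Here the advantage is averaged over $D$.

## III. The Value of Prior Knowledge

The first three theorems answer Q1, Q2 and Q3.

**Theorem III.1 (Public records).** *Let $\delta$ be small and $N\ge n$. Then $B_N^{\rm pub}(\varepsilon,\delta)\le(1+o(1))\ln N$. If also $\ln N=o(n/\ln^2n)$, then*
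$$B_N^{\rm pub}(\varepsilon,\delta)=(1+o(1))\ln N .$$

**Theorem III.2 (Marginals, pure leakage).** *There is $c=c(\varepsilon,p)>0$ such that, for $1\le k<n$,*
$$ck\le B_k(\varepsilon,0)\le\big(\sqrt k+\sqrt\varepsilon+n^{-1/2}\big)^2 .$$
*If $k\to\infty$ and $k=o(n/\ln^2n)$, then $B_k(\varepsilon,0)=(1+o(1))k$.*

**Theorem III.3 (Marginals, approximate leakage).** *Let $\delta$ be small and let $k\ge2$ be fixed. Then*
$$B_k(\varepsilon,\delta)=(1+o(1))\lfloor k/2\rfloor\ln n .$$

The calibration in [1] uses $k=2$ and $\delta=0$. In that setting we also find the dependence on $\varepsilon$, which disappears at $k=3$.

**Theorem III.4 (Pairs and triples).** *There is an absolute constant $C$ such that, for each $\varepsilon\in(0,1]$ and all sufficiently large $n$,*
$$p\varepsilon/80\le B_2(\varepsilon,0)\le C\varepsilon,\qquad 1/9\le B_3(\varepsilon,0)\le8 .$$

The converses for marginals use the table of independent uniform attributes. The converse for public records uses laws within total variation distance $n^{-1/2}$ of $U$. Hence, wherever the leading constant is determined, no correlation structure is asymptotically harder than near-independence.

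The lower bounds are proved in Appendices C, E and F, and the upper bounds in Appendices G and H.

## IV. Theoretical Analysis

This section states the tools behind the theorems. In all constructions we assume $\varepsilon\le1$, which suffices.

### A. Removing Leakage Under a Known Distribution

The first lemma adds fake reports to the outputs that leak, in proportion to their leakage.

**Lemma IV.1.** *Let $V$ be the output of a mechanism. Suppose that*
$$d(y)\ge\big|P_\mu(V=y\mid X_i=1)-P_\mu(V=y\mid X_i=-1)\big|$$
*for all $y$, all $i$ and all $\mu$ in some family. Put $\Delta=\sum_yd(y)$. Then a post-processing $Y$ of $V$ satisfies $(\varepsilon,0)$-TPL on that family and has $\mathbb E[Y|V]=V/(1+2\Delta/\varepsilon)$.*

For a single law in $\mathcal D_p$, equation (1) allows $\Delta\le1/p$, which costs a constant factor in advantage. To make $\Delta$ vanish, Algorithm 1 first hides the record in a group of synthetic records.

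> **Algorithm 1.** *Input:* a record $x$, a reference law $\nu$ with mean $\bar x$, a channel $W$ close to $\mathrm{RR}_\rho$, and a group size $m$.
> 1. Draw $Z\sim W(\cdot|x)$. Privately draw independent decoys $X^{(2)},\dots,X^{(m)}\sim\nu$.
> 2. Draw independent signs $V_i$ with means $\big(Z_i+\rho\sum_{j\ge2}(X_i^{(j)}-\bar x_i)\big)/(1+2m\rho)$.
> 3. Apply Lemma IV.1 to $V$, with the least $d$ that is valid under $\nu$, and return the result $Y$.

**Proposition IV.2.** *Let $\nu\in\mathcal D_p$ and $\rho=o(1/\ln n)$. Suppose that $W(\cdot|x)$ is within total variation distance $o(1)$ of $\mathrm{RR}_\rho(\cdot|x)$, uniformly in $x$. For a suitable $m$, Algorithm 1 satisfies $(\varepsilon,0)$-TPL under $\nu$, and $\mathbb E[Y|Z]=\kappa Z$ with $\kappa=1-o(1)$.*

Appendix A proves both statements.

### B. Channels Whose Leakage Can Be Determined

Steps 2 and 3 only post-process $Z$. It is therefore enough that the prior knowledge determines the joint law of each pair $(X_i,Z)$. With public records, we arrange this by capping the likelihood. With marginals, we bound its degree.

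For $a\in\mathbb R^n$ and $\Lambda>1$, define
$$\ell_a(y)=\langle a,y\rangle-\sum_i\ln\cosh a_i,\qquad \psi(u)=\frac{e^u}{1+e^u/\Lambda},\qquad L_a=\frac{\psi(\ell_a)}{\mathbb E_U\psi(\ell_a)} .$$
Relative to $U$, the function $e^{\ell_a}$ is the density of the product law $R_a$ with means $\tanh a_i$. The function $L_a$ is a capped version of this density.

**Lemma IV.3.** *Fix $\eta>0$ and let $\Lambda\to\infty$. Uniformly over $\|a\|^2\le2(1-\eta)\ln\Lambda$:*

1. *$L_a\le2\Lambda$.*
2. *The law with density $L_a$ is within total variation distance $o(1)$ of $R_a$.*
3. *Its $i$-th coordinate has mean $a_i\exp(O(|a_i|)+o(1))$.*

The second channel is a form of van Dam's quantum oracle interrogation [10], used here as a classical randomiser.

**Lemma IV.4.** *Let $k\le n$ exceed a large absolute constant. Put $r=\lfloor(k-1)/2\rfloor$, $\alpha=(r-r^{2/3})/n$ and $\rho=2\sqrt{\alpha(1-\alpha)}$. There is a channel $W$ such that:*

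1. *Each $W(z|\cdot)$ is a polynomial of degree at most $k-1$.*
2. *Each $W(\cdot|x)$ is within total variation distance $O(k^{-1/6})$ of $\mathrm{RR}_\rho(\cdot|x)$.*
3. *$\mathbb E[Z|x]=\rho'x$ with $\rho'=(1+O(k^{-1/3}))\rho$.*

Appendix B proves both lemmas.

### C. A Dichotomy for Marginal Tables

Theorem III.3 needs a different method, because channels of fixed degree have bounded effective budget on uniform data.

Fix a table $\mathcal P$. For a probability vector $w$ on the attributes, let
$$\mathrm{Adv}_w(Q)=\sum_iw_i\min_{\mu\in\mathcal P}\mathrm{Adv}_i(Q,\mu).$$
This is concave and continuous in $Q$, and the mechanisms that are private on $\mathcal P$ form a compact convex set. The minimax theorem gives
$$\max_Q\min_{\mu,i}\mathrm{Adv}_i(Q,\mu)=\min_w\max_Q\mathrm{Adv}_w(Q).\tag{2}$$

We may therefore treat each $w$ separately. Put
$$\phi(x)=\tfrac12\big(\sqrt{w_i}\,(x_i-\bar x_i)\big)_{i\le n},\qquad \Phi_j=\phi^{\otimes j},\qquad M_j=\mathbb E\,\Phi_j(X)\Phi_j(X)^{\mathsf T},$$
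with $\Phi_0=M_0=1$. Then $\|\phi\|\le1$, and the table determines $M_j$ whenever $2j\le k$.

**Proposition IV.5.** *Fix $r\ge1$ and $\eta\in(0,1/4)$, and let $k\ge2r$. For large $n$, every $k$-way table $\mathcal P$ and every $w$ satisfy one of the following.*

*(a) Some mechanism satisfies $(\varepsilon,0)$-TPL on $\mathcal P$ and has $\mathrm{Adv}_w\ge\varepsilon p\,(\ln n)/\sqrt n$.*

*(b) We have $\|M_1\|\le n^{-1/4}$, and there is a set $G$ such that, for all $\mu\in\mathcal P$ and all $x\in G$,*
$$\mu(G)=1-o(1),\qquad \mu\big\{x'\in G:\ |\langle\phi(x),\phi(x')\rangle|>2n^{-\eta/(4r)}\big\}\le n^{-r+3r\eta/2}.$$

The proof is in Appendix D. Case (a) gives more accuracy than Theorem III.3 requires. In case (b), no compatible law has a heavy cluster inside $G$. A channel capped just below $n^r$ then has an almost uniform output, even after conditioning on an attribute.

### D. Converses

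For $\delta>0$, we hide a small random code in the distribution. A mechanism that is too accurate lets the adversary decode it. For $\delta=0$, linear programming duality bounds each likelihood by a polynomial of degree $k$. The following inequality, proved in Appendix H, then gives the sharp constant.

**Lemma IV.6.** *Let $q\ge0$ have degree at most $k$ on $\{\pm1\}^n$. Let $t=\langle x,y\rangle/\sqrt n$ for a fixed sign vector $y$. For all real $\lambda$,*
$$\mathbb E_U[qe^{\lambda t}]\le\exp\big(\sqrt{2k}\,|\lambda|+\lambda^2/2\big)\,\mathbb E_Uq .$$

## V. Applications

### A. Limits of Correlation-Aware Calibration

With pairwise statistics and pure leakage, the best guaranteed advantage is $\Theta(\sqrt{\varepsilon/n})$. No pairwise dependency metric, however refined, can improve the worst-case dependence on $n$ over ordinary LDP.

With full knowledge of $\mu$, Lemma IV.1 applied to $V=X$ gives a constant advantage on every attribute. Guaranteeing a constant advantage from partial knowledge requires marginals of order $\Omega(n)$, or $e^{\Omega(n)}$ public records.

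### B. Pure Versus Approximate Leakage

In ordinary non-interactive LDP, a negligible $\delta$ brings essentially no gain [5]. With prior knowledge the gain is unbounded: it raises the value of pairwise marginals from $\Theta(\varepsilon)$ to $\ln n$. More generally, a $k$-way table is then worth as much as $n^{\lfloor k/2\rfloor}$ public records.

### C. Frequency Estimation

The asymptotically optimal mechanisms of Theorems III.1 and III.2 satisfy $\mathbb E[Y|x]=Ax$ for every record $x$, with a known scalar $A$. Thus $Y/A$ is unbiased for any population, with variance at most $(1+o(1))n/(2B)$ per user and attribute. For Theorem III.1, this holds with probability $1-o(1)$ over the public dataset.

## VI. Related Work

### A. Correlated Data

Earlier LDP studies quantify correlation-induced leakage for particular mechanisms or for pairs of attributes [1], [2], [6]. Definition II.1 is an instance of Pufferfish privacy [7]. For $\delta=0$ it is the inferential privacy of Ghosh and Kleinberg [8], who bound it for differentially private mechanisms under positive affiliation or weak dependence. We optimise over mechanisms and make no assumption on the dependence.

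### B. Prior Knowledge

The closest model is the robust LDP of Lopuhaä-Zwakenberg and Goseling [9]. It protects one sensitive variable under every distribution in an uncertainty set. They find an optimal protocol for the unrestricted set at large $\varepsilon$. For confidence sets built from public data, they give constructions without a matching converse. To our knowledge, the optimal accuracy was not previously determined as a function of the number of attributes and the amount of prior knowledge.

### C. Techniques

Fake reports appear in [11], and data-independent cover traffic in [12]. The mechanism in Proposition IV.5(a) is inspired by the square-root measurement of quantum information [13]. Case (b) leads to a soft-covering statement in the sense of channel resolvability [14], here for all sources with given marginals. The duality between bounded independence and sandwiching polynomials is standard [15]. The proof of Lemma IV.6 is a weighted Bernstein–Walsh argument [16].

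## VII. Conclusion

Prior knowledge converts into privacy budget at an exact rate. A public dataset is worth the logarithm of its size. A $k$-way table is worth $k$ under pure leakage and $\lfloor k/2\rfloor\ln n$ under approximate leakage. The leading terms do not depend on $\varepsilon$, and no correlation structure lowers them.

### A. Limitations and Future Work

The results are asymptotic and concern binary attributes whose frequencies are bounded away from 0 and 1. The converses are worst-case, so a strongly correlated table may allow more. Theorem III.3 is proved only for fixed $k$. We assume exact tables and public records from the true law, and we do not claim computational efficiency.

As in [1], the guarantee covers one report and an adversary without side information about the user. Guarantees of this type need not compose [17].

## Appendix A. Proofs of Lemma IV.1 and Proposition IV.2

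*Lemma IV.1.* With probability $\kappa=1/(1+2\Delta/\varepsilon)$, output $V$. Otherwise output a sample from the law $(d(y)+d(-y))/(2\Delta)$, which has mean zero. Then $\mathbb E[Y|V]=\kappa V$ and
$$P(Y=y\mid X_i=\sigma)=\kappa\Big[P(V=y\mid X_i=\sigma)+\frac{d(y)+d(-y)}\varepsilon\Big].$$
The brackets for $\sigma=\pm1$ differ by at most $d(y)$, and both are at least $d(y)/\varepsilon$. Each is therefore at most $1+\varepsilon$ times the other. ∎

*Proposition IV.2.* Choose $m$ with $\ln n\ll m\ll1/\rho$. Then $\mathbb E[V|Z]=Z/(1+2m\rho)=(1-o(1))Z$. By (1) and Lemma IV.1, it remains to show that
$$\Delta=2\sum_y\max_i\big|\mathbb E[\xi_i(X)\mathbf 1\{V=y\}]\big|=o(1).$$

Suppose first that $W=\mathrm{RR}_\rho$, and put $X^{(1)}=X$. Given all $m$ records, the $V_i$ are independent with means
$$\frac{\rho}{1+2m\rho}\Big(\sum_{j=1}^mX_i^{(j)}-(m-1)\bar x_i\Big).$$
This is symmetric in the records, which are i.i.d. We may thus replace $\xi_i(X)$ in $\Delta$ by $\bar\xi_i=\frac1m\sum_j\xi_i(X^{(j)})$. Hoeffding's maximal inequality gives
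$$\Delta\le2\,\mathbb E\max_i|\bar\xi_i|\le\frac1p\sqrt{\frac{2\ln(2n)}m}=o(1).$$

Replacing $\mathrm{RR}_\rho$ by $W$ changes the law of $(X,V)$ by $o(1)$ in $\ell_1$. Since $|\xi_i|\le1/(2p)$, it changes $\Delta$ by $o(1)$. ∎

## Appendix B. Proofs of Lemmas IV.3 and IV.4

*Lemma IV.3.* Under $R_a$, the variable $\ell_a$ has mean $\sum_i(a_i\tanh a_i-\ln\cosh a_i)\le\|a\|^2/2$ and variance at most $\|a\|^2$. By Chebyshev's inequality, $e^{\ell_a}/\Lambda\to0$ in probability. Hence both
$$\mathbb E_U\psi(\ell_a)=\mathbb E_{R_a}(1+e^{\ell_a}/\Lambda)^{-1}\quad\text{and}\quad\mathbb E_U\psi'(\ell_a)=\mathbb E_{R_a}(1+e^{\ell_a}/\Lambda)^{-2}$$
tend to 1. Part 1 follows from $\psi\le\Lambda$. Part 2 follows from $\min(L_a,e^{\ell_a})\ge\psi(\ell_a)$.

For part 3, pair the outputs that differ only in coordinate $i$. The mean value theorem and the bound $|(\ln\psi')'|\le1$ give
$$\mathbb E_U[y_i\psi(\ell_a)]=a_ie^{O(|a_i|)}\,\mathbb E_U\psi'(\ell_a).\qquad∎$$

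*Lemma IV.4.* Let $g(u)=\prod_i(\sqrt{1-\alpha}+\sqrt\alpha\,u_i)$, so that $\mathrm{RR}_\rho(z|x)=2^{-n}g(xz)^2$. The Fourier weight of $g$ at level $j$ is $P(\mathrm{Bin}(n,\alpha)=j)$. By Chebyshev's inequality, the weight above level $r$ is at most $r^{-1/3}$.

Let $h$ be the truncation of $g$ to degree $r$, rescaled to unit norm in $L^2(U)$. Put $W(z|x)=2^{-n}h(xz)^2$, which has degree at most $2r\le k-1$. The total variation distance is
$$\tfrac12\|g^2-h^2\|_1\le\|g-h\|_2\le\sqrt2\,r^{-1/6}.$$
Finally, for every $i$,
$$\mathbb E_U[u_ih^2]=2\sum_{S\not\ni i}\hat h(S)\hat h(S\cup\{i\})=\rho\,\frac{P(\mathrm{Bin}(n-1,\alpha)\le r-1)}{P(\mathrm{Bin}(n,\alpha)\le r)} .$$
Both probabilities are at least $1-r^{-1/3}$. ∎

## Appendix C. Lower Bounds in Theorems III.1 and III.2

*Theorem III.1.* Fix $\eta\in(0,1/4)$. Put $\Lambda=N^{1-\eta}$, $\lambda^2=2(1-2\eta)(\ln N)/n$ and $\zeta=1/\ln N$. Define
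$$W(z|x)=2^{-n}\big((1-\zeta)L_{\lambda x}(z)+\zeta\big).\tag{3}$$
Lemma IV.3 applies, and $\lambda=o(1/\ln n)$. So $W$ is within $o(1)$ of $\mathrm{RR}_{\tanh\lambda}$, and $\zeta\le2^nW\le2\Lambda$. By symmetry, $\mathbb E[Z|x]=\rho'x$ with $\rho'=(1+o(1))\lambda$.

Let $\hat\mu$ be the empirical law of $D$. If $\hat\mu\notin\mathcal D_{p/2}$, output a uniform vector. This has probability $o(1)$ and leaks nothing. Otherwise run Algorithm 1 with $\nu=\hat\mu$ and leakage bound $\varepsilon/3$. Every attribute then has advantage $(1+o(1))\lambda$.

For privacy, call $z$ *bad* if, for some $i$ and $\sigma$, the values of $P(Z=z\mid X_i=\sigma)$ under $\mu$ and $\hat\mu$ differ by a factor greater than $e^{\varepsilon/3}$. The variable $2^nW(z|X)\mathbf 1\{X_i=\sigma\}$ lies in $[0,2\Lambda]$ and has mean at least $p\zeta$. Apply the multiplicative Chernoff bound to it and to $\mathbf 1\{X_i=\sigma\}$. Each $z$ is then bad with probability at most
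$$\beta=8n\exp\big(-\Omega(N^\eta/\ln N)\big).$$

Let $u(D)$ be the fraction of bad outputs. Under any input law, $Z$ is bad with probability at most $2\Lambda u(D)$. For fixed $D$, pass from $\mu$ to $\hat\mu$, use privacy under $\hat\mu$, and pass back. For any event $E_D$ this gives
$$P_\mu(Y\in E_D\mid X_i=\sigma,D)\le e^\varepsilon P_\mu(Y\in E_D\mid X_i=-\sigma,D)+6\Lambda u(D).$$

Averaging over $D$ gives a relaxation of at most $6\Lambda\beta\le\exp(-n^{\eta/2})\le\delta$. The effective budget is $(1-2\eta+o(1))\ln N$, and $\eta$ is arbitrary. ∎

*Theorem III.2.* Take $W$ from Lemma IV.4 and any $\nu\in\mathcal P$. The function $W(z|x)\mathbf 1\{x_i=\sigma\}$ has degree at most $k$, so the law of $(X_i,Z)$ is the same throughout $\mathcal P$. A post-processing of $Z$ that is private under $\nu$ is therefore private on $\mathcal P$.

If $k\to\infty$ and $k=o(n/\ln^2n)$, Proposition IV.2 gives advantage $(1+o(1))\sqrt{2k/n}$. For any $k$ above an absolute constant, Lemma IV.1 with $\Delta\le1/p$ gives $\Omega(\sqrt{k/n})$. For bounded $k$, the $\varepsilon$-LDP mechanism $2^{-n}(1+\frac\varepsilon3\operatorname{sgn}\langle x,y\rangle)$ gives $\Omega(n^{-1/2})$. ∎

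## Appendix D. Proof of Proposition IV.5

Negative powers of a matrix are taken on its range. For $1\le j\le r$, define
$$g_j=\operatorname{tr}\big[M_j^{3/2}(M_{j-1}^{-1/2}\otimes I)\big].$$

**Case 1: $g_j\ge(\ln n)/\sqrt n$ for some $j$.** Fix $\nu\in\mathcal P$ and let $K_j(x,x')=\Phi_j(x)^{\mathsf T}M_j^{-1/2}\Phi_j(x')$. For every $x$,
$$\mathbb E_{X'\sim\nu}K_j(x,X')^2\le\|\Phi_j(x)\|^2\le1,$$
and likewise for $K_{j-1}$. On input $x$, choose a pair $(x',s)$ with $s\in\{\pm1\}$ with probability
$$\tfrac14\,\nu(x')\big(K_j(x,x')+sK_{j-1}(x,x')\big)^2 .$$
These probabilities sum to at most 1. Given the pair, draw independent signs $V_i$ with means $s(1-\bar x_i^2)(x'_i-\bar x_i)/2$. With the remaining probability, let $V$ be uniform.

All transition probabilities have degree at most $2j\le k$ in $x$. So $V$ has the same law $\pi$ throughout $\mathcal P$. Summing over $s$ leaves only the cross term $K_jK_{j-1}$ in $\mathbb E[V|x]$, which has degree at most $2j-1$. So each advantage is also constant on $\mathcal P$.

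Let $X,X'\sim\nu$ be independent. Since $K_{j-1}\,\langle\phi(x),\phi(x')\rangle=\Phi_j(x)^{\mathsf T}(M_{j-1}^{-1/2}\otimes I)\Phi_j(x')$, we have
$$\sum_iw_i\,\mathbb E[\xi_iV_i]=2\,\mathbb E\big[K_jK_{j-1}\langle\phi(X),\phi(X')\rangle\big]=2\operatorname{tr}\big[M_j^{-1/2}M_j(M_{j-1}^{-1/2}\otimes I)M_j\big]=2g_j .$$

Release $V$ with probability $\varepsilon p/2$, and otherwise release an independent sample from $\pi$. Since $0\le P(V=y\mid X_i=\sigma)\le\pi(y)/p$, every likelihood ratio is at most $1+\frac{\varepsilon/2}{1-\varepsilon p/2}\le e^\varepsilon$. The weighted advantage is $\varepsilon pg_j$, which proves (a).

**Case 2: $g_j<(\ln n)/\sqrt n$ for all $j$.** Since $g_1\ge\|M_1\|^{3/2}$, we have $\|M_1\|\le n^{-1/4}$ for large $n$.

Put $\theta=n^{-1+\eta}$. Let $\Pi_j$ project onto the eigenspaces of $M_j$ with eigenvalues greater than $\theta^j$. Let $u_j=\operatorname{tr}(M_j\Pi_j)$, so that $u_0=0$. We claim that
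$$u_j\le u_{j-1}+\theta^{-1/2}g_j.\tag{4}$$

Let $P_{j-1}$ project onto the range of $M_{j-1}$. The range of $M_j$ lies in that of $P_{j-1}\otimes I$. Moreover,
$$P_{j-1}\preceq\Pi_{j-1}+\theta^{(j-1)/2}M_{j-1}^{-1/2},\qquad M_j\Pi_j\preceq M_j,\qquad M_j\Pi_j\preceq\theta^{-j/2}M_j^{3/2}.$$
It follows that
$$u_j=\operatorname{tr}\big[M_j\Pi_j(P_{j-1}\otimes I)\big]\le\operatorname{tr}\big[M_j(\Pi_{j-1}\otimes I)\big]+\theta^{-1/2}g_j .$$
The last trace equals $\mathbb E[\|\Pi_{j-1}\Phi_{j-1}\|^2\|\phi\|^2]\le u_{j-1}$. This proves (4), and so $u_r\le rn^{-\eta/2}\ln n$.

Let $G=\{x:\|\Pi_r\Phi_r(x)\|^2\le n^{-\eta/4}\}$. By Markov's inequality, $\mu(G^c)\le rn^{-\eta/4}\ln n$ for every $\mu\in\mathcal P$.

For $x,x'\in G$, write
$$\langle\phi(x),\phi(x')\rangle^r=\Phi_r(x)^{\mathsf T}\Pi_r\Phi_r(x')+\Phi_r(x)^{\mathsf T}(I-\Pi_r)\Phi_r(x').$$
The first term has modulus at most $n^{-\eta/4}$. If $|\langle\phi(x),\phi(x')\rangle|>2n^{-\eta/(4r)}$, the second term must therefore exceed $n^{-\eta/4}$ in modulus. For fixed $x$ and $x'\sim\mu$, its second moment is at most $\|(I-\Pi_r)M_r\|\le\theta^r$. Markov's inequality bounds the probability by $\theta^rn^{\eta/2}\le n^{-r+3r\eta/2}$, which proves (b). ∎

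## Appendix E. Lower Bound in Theorem III.3

Let $r=\lfloor k/2\rfloor$ and fix $\eta\in(0,1/4)$. Put
$$\Lambda=n^{r(1-2\eta)},\qquad\lambda^2=2r(1-4\eta)\ln n .$$
By (2), it suffices to reach $\mathrm{Adv}_w\ge(1-o(1))\lambda/\sqrt n$ for every $w$ and then let $\eta\to0$. Case (a) of Proposition IV.5 already exceeds this, so assume case (b).

*Mechanism.* Since $(M_1)_{ii}\ge pw_i/2$, we have $\max_iw_i=O(n^{-1/4})$. Let $v=(\sqrt{w_i}\,\bar x_i)_i$, so that $\|v\|\le1$. Then
$$\|2\phi(x)\|^2=\sum_iw_i(1-\bar x_i^2)-4\langle v,\phi(x)\rangle,\qquad\mathbb E\langle v,\phi\rangle^2\le n^{-1/4}.$$
We may therefore remove from $G$ all points with $\|2\phi\|^2>1+\eta$, and (b) still holds.

Put $a(x)=2\lambda\phi(x)$ on $G$ and $a(x)=0$ elsewhere. The mechanism is $Q(y|x)=2^{-n}L_{a(x)}(y)$. We have $\|a\|^2\le2(1-\eta)\ln\Lambda$, so Lemma IV.3 applies. Also, $\|a\|_\infty=O(n^{-1/8}\sqrt{\ln n})$.

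*Utility.* For every $\mu\in\mathcal P$,
$$\mathrm{Adv}_i=(1+o(1))\,\lambda\sqrt{w_i}\;\frac{\mathbb E[\mathbf 1_G(X_i-\bar x_i)^2]}{1-\bar x_i^2}=(1+o(1))\,\lambda\sqrt{w_i}.$$
The required bound follows from $\sum_iw_i^{3/2}\ge n^{-1/2}$.

*Privacy.* Fix $\mu\in\mathcal P$. Let $\mu'$ be $\mu$ conditioned on one value of one attribute, so that $\mu'\le\mu/p$. The output density is $F(y)=\mathbb E_{\mu'}L_{a(X)}(y)\le2\Lambda$. We show that $F$ is close to 1 outside an exponentially small set.

Let $\nabla_i$ denote the change in a function when $y_i$ is flipped. Since $|\psi''|\le\psi'\le\psi$, Taylor's theorem gives
$$\nabla_iL_a=-2a_iy_i\,\chi L_a+O(a_i^2L_a),\qquad\chi=\psi'(\ell_a)/\psi(\ell_a)\in[0,1].$$
Consequently,
$$\|\nabla F\|\le2\,\big\|\mathbb E_{\mu'}[\chi L_aa]\big\|+O(n^{-1/8}\ln n)\,F .$$
Let $X,X'\sim\mu'$ be independent. Splitting according to the event in (b),
$$\big\|\mathbb E_{\mu'}[\chi L_aa]\big\|^2\le\mathbb E\big[L_{a(X)}L_{a(X')}\,|\langle a(X),a(X')\rangle|\big]\le4\lambda^2\Big(2n^{-\eta/(4r)}F^2+\frac{2\Lambda}p\,n^{-r+3r\eta/2}F\Big).$$
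Here $\Lambda n^{-r+3r\eta/2}=n^{-r\eta/2}$. Put $c=\eta/(10r)$. For large $n$ we obtain $\|\nabla F\|\le n^{-c}(1+F)$ at every $y$. Hence $H=\ln(1+F)$ satisfies $\|\nabla H\|^2\le4n^{-2c}$ everywhere.

A function on the cube with $\|\nabla H\|^2\le v_0$ everywhere satisfies $U(|H-\mathbb E_UH|>t)\le2e^{-t^2/v_0}$ [18, Theorem 5.3]. Since $\mathbb E_Ue^H=2$, this bound forces $\mathbb E_UH=\ln2-o(1)$. Therefore $e^{-\varepsilon/2}\le F\le e^{\varepsilon/2}$ outside a set of $U$-measure $\exp(-\Omega(n^{2c}))$.

Apply this to both values of the attribute and use $F\le2\Lambda$. Definition II.1 then holds with relaxation $4\Lambda\exp(-\Omega(n^{2c}))\le\delta$. ∎

## Appendix F. Lower Bounds in Theorem III.4

Use (2) and Proposition IV.5 with $r=1$. Case (a) suffices, so assume $\|M_1\|\le n^{-1/4}$. For $b\in(0,1]$ and $t=\langle\phi(x),y\rangle$, let
$$2^nW(y|x)=1+bt+\tfrac{b^2}2\big(t^2-\|\phi\|^2\big)=\tfrac12(1+bt)^2+\tfrac12\big(1-b^2\|\phi\|^2\big).$$
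This is a channel with mean $b\phi(x)$. Its weighted advantage is $\frac b2\sum_iw_i^{3/2}\ge b/(2\sqrt n)$.

By (1), the differences in Lemma IV.1 equal $2^{-n}|2b\alpha_i(y)+b^2\beta_i(y)|$, where
$$\alpha_i(y)=\mathbb E[\xi_it],\qquad\beta_i(y)=\mathbb E\big[\xi_i(t^2-\|\phi\|^2)\big].$$
These are polynomials in $y$ of degree at most 2. Their $L^2(U)$ norms are $O(n^{-1/8})$, because
$$\|\mathbb E[\xi_i\phi]\|^2\le\frac{\|M_1\|}{4p^2},\qquad\|\mathbb E[\xi_i\phi\phi^{\mathsf T}]\|_F^2\le\frac{\operatorname{tr}M_1^2}{4p^2}\le\frac{\|M_1\|}{4p^2}.$$
Polynomials of degree at most 2 satisfy $\|f\|_q\le(q-1)\|f\|_2$ for $q\ge2$ [19, Theorem 9.21]. Taking $q=\ln n$ shows that $\mathbb E_U\max_i|\alpha_i|$ and $\mathbb E_U\max_i|\beta_i|$ are $o(1)$.

For $k=3$, the table determines $\alpha_i$ and $\beta_i$. Take $b=1$. Lemma IV.1 applies on $\mathcal P$ with $\Delta=o(1)$, so $B_3\ge1/8-o(1)$.

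For $k=2$, the table determines $\alpha_i$, and $|\beta_i(y)|\le(y^{\mathsf T}M_1y+1)/(2p)$ throughout $\mathcal P$. Lemma IV.1 thus applies with $\Delta\le b^2/p+o(1)$. With $b^2=\varepsilon p$ it costs a factor of at most $3+o(1)$, so $B_2\ge\varepsilon p/72-o(1)$. ∎

## Appendix G. Upper Bounds in Theorems III.3 and III.1

In the last two appendices, a prime on a vector deletes its first coordinate. Let $S=\langle X',Y'\rangle$. All laws used have uniform one-way marginals, so $\sum_i\mathrm{Adv}_i\le1+\mathbb ES$.

Suppose that $P(S\ge s)\le Ke^{-s^2/2n}+\omega$ for all $s\ge0$, with $K\ge1$. Integrating the tail gives
$$\mathbb E\max(S,0)\le\sqrt{2n\ln K}+2\sqrt n+\omega n.\tag{5}$$

For a $B$-LDP mechanism on uniform records, Hoeffding's inequality allows $K=e^B$ and $\omega=0$. Channel (3) with $N=e^B$ is $B$-LDP for large $B$ and matches this bound as $\eta\to0$. This justifies the normalisation in Section II-C.

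*Theorem III.3.* Take the table of $U$, and let $r=\lfloor k/2\rfloor$. By [20], there is a multiset $C\subset\{\pm1\}^{n-1}$ of size $T\le2(2n)^r$ whose uniform law is $k$-wise uniform.

Draw independent uniform shifts $z_1$ and $z_{-1}$. Let $X_1$ be uniform and, given $X_1=\sigma$, let $X'$ be uniform on $z_\sigma C$. Each such law belongs to the table, and their average is $U$.

Let $E$ be the event that $\langle c,Y'\rangle\ge s$ for some $c\in z_\sigma C$. Given $X_1=\sigma$, it contains the event $S\ge s$. Given $X_1=-\sigma$, the output is independent of $z_\sigma$, so $E$ has average probability at most $Te^{-s^2/2n}$. Averaging the privacy inequality over the shifts gives
$$P_U(S\ge s\mid X_1=\sigma)\le e^\varepsilon Te^{-s^2/2n}+\delta .$$
By (5), $\mathbb E_US\le\sqrt{2rn\ln n}+O(\sqrt n)$. ∎

*Theorem III.1.* Put $\gamma=n^{-1/2}$ and $T=\lceil4\gamma N\rceil$. Draw independent uniform *atoms* $c_{\sigma,j}\in\{\pm1\}^{n-1}$ for $\sigma=\pm1$ and $j\le T$.

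These atoms define a law as follows. The attribute $X_1$ is uniform. With probability $1-\gamma$, the record is *fresh* and $X'$ is uniform. Otherwise $X'=\pm c_{X_1,J}$, with a uniform sign and a uniform index $J$.

Label each public record with the choices that produced it. For fixed atoms, the labels can be sampled from their conditional law given $D$. This is post-processing, so the privacy inequality also holds for events that involve the labels. We average it over the atoms.

Call an atom *unseen* if no public record used it. Given $D$ and the labels, the unseen atoms are independent and uniform. Let $\mathcal G$ be the event that at most $T/2$ public records used an atom. By the Chernoff bound and $N\ge n$, we have $P(\mathcal G^c)\le e^{-\sqrt n/3}$.

Fix $\sigma$, and let $E$ be the event that $|\langle c_{\sigma,j},Y'\rangle|\ge s$ for some unseen atom $c_{\sigma,j}$.

- Given $X_1=-\sigma$, the output is conditionally independent of these atoms. So $P(E\mid X_1=-\sigma)\le2Te^{-s^2/2n}$.
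- Given $X_1=\sigma$ and any labelled dataset in $\mathcal G$, the user's record comes from an unseen atom with probability at least $\gamma/2$. It is then distributed as a fresh record, and $S\ge s$ implies $E$.

The privacy inequality therefore gives
$$\tfrac\gamma2\,P(\mathcal G,\ S\ge s\mid X_1=\sigma,\ \text{fresh})\le2e^\varepsilon Te^{-s^2/2n}+\delta .$$
Since $T/\gamma\le5N$ and $\delta\le1/n$,
$$P(S\ge s\mid\text{fresh})\le20e^\varepsilon Ne^{-s^2/2n}+O(n^{-1/2}).$$
Records that are not fresh contribute at most $\gamma n=\sqrt n$ to $\mathbb ES$. By (5), $\mathbb ES\le\sqrt{2n\ln N}+O(\sqrt n)$ on average over the atoms, and hence for some choice of them. ∎

## Appendix H. Proof of Lemma IV.6 and Upper Bounds in Theorems III.2 and III.4

*Lemma IV.6.* Normalise so that $\mathbb E_Uq=1$. By replacing $y$ with $-y$, we may assume $\lambda\ge0$. The function
$$R(z)=\mathbb E_U\Big[q\prod_j\big(1+zx_jy_j/\sqrt n\big)\Big]$$
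is a polynomial of degree at most $k$. For real $v$, we have $|R(\mathrm iv)|\le(1+v^2/n)^{n/2}\le e^{v^2/2}$. Consider the entire function
$$h(\zeta)=\zeta^k\,R\big(\sqrt{k/2}\,(\zeta^{-1}-\zeta)\big)\,e^{-k(1-\zeta^2)/2}.$$
At $\zeta=e^{\mathrm i\vartheta}$, the argument of $R$ is $-\mathrm i\sqrt{2k}\sin\vartheta$, and the last factor has modulus $e^{-k\sin^2\vartheta}$. So $|h|\le1$ on the unit circle, and hence on the disc.

Take $\zeta=e^{-\tau}$ with $\tau\ge0$, and put $z=\sqrt{2k}\sinh\tau$. Then
$$|R(z)|\le\exp\big(k\tau+\tfrac k2(1-e^{-2\tau})\big)\le e^{2k\tau}\le e^{\sqrt{2k}\,z}.$$
The lemma follows from $\mathbb E_U[qe^{\lambda t}]=\cosh^n(\lambda/\sqrt n)\,R\big(\sqrt n\tanh(\lambda/\sqrt n)\big)$. ∎

*Theorem III.2.* Take the table of $U$ and an output $y$ of positive probability. Put
$$f(x')=\tfrac12\big(Q(y|1,x')+Q(y|-1,x')\big),\qquad t=\langle x',y'\rangle/\sqrt{n-1}.$$
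Let $\mathbb E_f$ denote expectation under the density $f/\mathbb E_Uf$. This is the posterior of $X'$ given $Y=y$ when $X\sim U$.

Call a pair of laws $(P_1,P_2)$ *admissible* if using them as the laws of $X'$ given $X_1=1$ and $X_1=-1$, with $X_1$ uniform, gives a $k$-wise uniform law. The reversed pair is then admissible too. Adding the privacy inequalities for these two laws gives
$$\mathbb E_{P_1}f\le e^\varepsilon\,\mathbb E_{P_2}f.\tag{6}$$

The pair $(P,U)$ is admissible for every $k$-wise uniform $P$. By linear programming duality, the maximum of $\mathbb E_Pf$ over such $P$ equals the minimum of $\mathbb E_Uq$ over polynomials $q\ge f$ of degree at most $k$. Some such $q$ therefore has $\mathbb E_Uq\le e^\varepsilon\mathbb E_Uf$. Lemma IV.6 yields
$$\mathbb E_fe^{\lambda t}\le\exp\big(\varepsilon+\sqrt{2k}\,|\lambda|+\lambda^2/2\big).\tag{7}$$

Jensen's inequality with $\lambda=\sqrt{2\varepsilon}$ gives $\mathbb E_ft\le\sqrt{2k}+\sqrt{2\varepsilon}$. Averaging over $y$ gives $\sum_i\mathrm{Adv}_i\le1+\sqrt{2n}\,(\sqrt k+\sqrt\varepsilon)$, which implies the stated bound. ∎

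*Theorem III.4.* The bound $B_3\le8$ follows from Theorem III.2. For $k=2$, it suffices to show that $\mathbb E_ft=O(\sqrt\varepsilon)$ with an absolute constant.

Consider two laws whose densities depend only on $t$. By exchangeability, they form an admissible pair if both give $t$ mean zero and their second moments of $t$ sum to 2.

Put $b=\sqrt\varepsilon/10$, and choose an attainable value $s=(1+o(1))/(4b)$ of $t$. For large $n$,
$$\gamma=\frac b{b+s}\le5b^2,\qquad v=\frac{2-\gamma s^2}{2-\gamma}\in[3/4,\,1].$$

Consider the even densities $\varrho=b|t|+(1-b\,\mathbb E_U|t|)\varrho_0$, where $\varrho_0$ is the density of a mixture of $U$ and $U(\cdot\mid|t|\le1/2)$. The second moment of $t$ is at least 1 at one end of this family and below $1/2$ at the other. Choose $\varrho$ with second moment $v$. For large $n$, we have $b|t|\le\varrho\le3+|t|$.

Define
$$P_1=(1-\gamma)(\varrho+bt)\,U+\gamma\,U(\cdot\mid t=-s),\qquad P_2=\varrho\,U .$$
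Both laws give $t$ mean zero. Their second moments sum to $(2-\gamma)v+\gamma s^2=2$, so the pair is admissible. By (6),
$$(1-\gamma)\big(\mathbb E_f\varrho+b\,\mathbb E_ft\big)\le e^\varepsilon\,\mathbb E_f\varrho .$$
Equation (7) with $\lambda=\pm1$ gives $\mathbb E_f|t|=O(1)$, so $\mathbb E_f\varrho=O(1)$. Hence $b\,\mathbb E_ft=O(\varepsilon+\gamma)=O(\varepsilon)$, and $\mathbb E_ft=O(\sqrt\varepsilon)$. ∎
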